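# Continuous Labelling of Phases in the Chemical and Phase Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture with $m_b$ independent conserved quantities has a global minimum of its Gibbs free energy with at most $m_b$ phases. We ask whether $m_b$ numbered *slots* still suffice when the amount and composition in each slot must depend continuously on the feed. Slots may be empty, may duplicate one another, and may change phase class while empty. For continuously differentiable models whose stable phases contain every substance, we prove that $m_b$ slots serve simultaneously all feeds whose supporting tangent plane touches only at affinely independent, non-critical phases. If such a model has a unique equilibrium at every interior feed, then either $m_b$ slots serve all interior feeds, or there is a critical phase and no finite number does. For any continuous model depending on $d$ parameters in a compact box, we construct continuous, exactly feasible, $\epsilon$-optimal solutions with $m_b+d$ slots, and we show that this number cannot be lowered in general. Finally, for $n_s\ge4$ non-reacting substances, we give a smooth model in which at most two phases ever coexist, but which needs at least $\lfloor n_s/2\rfloor+1$ slots when $\epsilon$ is small.

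**Keywords:** Global optimization, Gibbs free energy, chemical and phase equilibrium, tangent-plane criterion, Carathéodory's theorem, continuous selection.

## 1. Introduction

The equilibrium of a mixture is found by distributing a given *feed* among phases so as to minimize the Gibbs free energy (GFE). McKinnon and Mongeau [15] treat the problems with and without reactions in one formulation, which allows several *phase classes*, such as liquid and vapour. Using Carathéodory's theorem, they show that the number of phases may be fixed in advance at $m_b$, the number of independent balance constraints. They also note that a reservoir simulator has to solve the problem in every cell at every time step.

A program stores its phases in numbered positions, which we call *slots*. It is natural to ask whether the solutions for different feeds can be fitted together, so that the contents of each slot vary continuously. How many slots does this take?

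Uniqueness of the equilibrium does not settle the question, because an equilibrium is an unordered collection of phases. Section 5 gives a regular solution in which two phases coexist all along a closed loop of feeds and come back interchanged. To undo the interchange continuously, a phase has to be transferred gradually from one slot to another. The empty and spurious (duplicated) phases that the algorithm of [15] eliminates are therefore needed here.

Transfers require spare slots, and with $m_b$ slots there are none where $m_b$ phases coexist. Our main result is that $m_b$ slots are nevertheless enough for differentiable models, away from critical and affinely dependent phases (Theorem 1). The reason is a form of the phase rule. Where $j$ phases coexist there are $m_b-j$ spare slots, and the chemical potentials have at most $m_b-j$ degrees of freedom. One spare slot for each degree of freedom turns out to be sufficient.

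Discontinuities caused by phase identification are a recognized difficulty in compositional simulation. Yuan and Pope [19] avoid them by changing the relative permeability model. Rabier and Griewank [17] study the generic structure of the decomposition into phases. Hayes et al. [7] discuss the discontinuities that arise when a neural network outputs an unordered set, in a setting with one output for each element and no spare outputs.

Several continuous versions of Carathéodory's theorem are known. Kalman [10] obtains continuous barycentric coordinates on a polytope, with one coordinate for every vertex. Puchała [16] obtains continuous families of approximately representing measures, rather than numbered terms. The closest result known to us is that of Ghomi and Raffaelli [6], who use $4n$ continuously moving points to enclose a point of $\mathbb R^n$ in the interior of their convex hull. Their families have one parameter and there is no objective function. Here the whole feed varies, the solution must be optimal or nearly so, and the number of terms stays at its pointwise value.

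Our lower bound for two-phase models uses the Borsuk–Ulam theorem. The underlying difference between ordered and unordered choices is studied by Knudsen and Weinberger [11], for whom projective spaces are a leading example. The interchange of states around a loop is also known in field theory [18]. What we add is that a single smooth GFE function can carry an obstruction proportional to the number of substances without having any three-phase equilibrium.

The paper is arranged as follows. Section 2 formulates the problem. Section 3 treats exact solutions and the obstruction at critical phases. Section 4 constructs $\epsilon$-optimal solutions when parameters such as temperature and pressure also vary. Section 5 deals with two-phase models, and Section 6 concludes.

Throughout, $s_+=\max(s,0)$, $\delta_\omega$ is the unit mass at $\omega$, and $\mathcal H^s$ is Hausdorff measure. A family of sets has *order* at most $K$ if no point lies in more than $K$ of them.

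## 2. The Phase Labelling Problem

We use the notation of [15]. There are $n_s$ substances, $n=n_s-1$ and $m=m_b-1\ge1$. The composition simplex is
$$\bar X=\Big\{x\in\mathbb R^n: x\ge0,\ \sum_i x_i\le1\Big\},$$
and $X$ is its interior. When convenient, we write a composition with all $n_s$ of its proportions. Each class $\eta$ in a finite set $\tau$ has a continuous GFE function $f_\eta:\bar X\to\mathbb R$.

The matrix $A$ is $m\times n$ and has rank $m$. Without reactions, $A=I$. For a feed $b\in\bar B=A\bar X$, the problem is

$P(b)$:
$$\min\ F=\sum_{k=1}^K y_kf_{t_k}(x_k)\quad\text{subject to}\quad\sum_{k=1}^Ky_kAx_k=b,\quad\sum_{k=1}^Ky_k=1,$$
over $K\ge1$, $y_k\ge0$, $x_k\in\bar X$ and $t_k\in\tau$. We write $B=AX$ for the interior of $\bar B$.

A *phase* is a pair $\omega=(\eta,x)$, and we put $f(\omega)=f_\eta(x)$ and $A\omega=Ax$. The *state* of a solution is the measure $\sum_ky_k\delta_{(t_k,x_k)}$. It is unchanged by permuting slots, adding empty slots, or sharing a phase among several slots.

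**Definition 1** *A* branch with $K$ slots *over a set of feeds assigns to each feed a feasible solution $(t_k,y_k,x_k)_{k=1}^K$, in such a way that $y_k$ and $x_k$ are continuous and $t_k$ is locally constant on $\{y_k>0\}$. The branch is* exact *if all these solutions are globally optimal, and* $\epsilon$-optimal *if their objective values are all within $\epsilon$ of the optimum.*

We call a model *standard* if each $f_\eta$ is continuously differentiable on $X$, and no function of the form $f_\eta$ minus an affine function attains its minimum on the boundary of $X$. The usual logarithmic terms ensure the second property.

For $\alpha\in\mathbb R^m$, let
$$\beta(\alpha)=\min_\omega\,\big(f(\omega)-\alpha^TA\omega\big),$$
and let $S(\alpha)$ be the set of minimizers. Thus $S(\alpha)$ consists of the phases touching the supporting plane $\alpha^TAx+\beta(\alpha)$. The set of *stable phases* is $C=\bigcup_\alpha S(\alpha)$.

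In a standard model, a phase $(\eta,x)\in S(\alpha)$ satisfies $\nabla f_\eta(x)=A^T\alpha$. It therefore determines $\alpha$, and we obtain a continuous map
$$\pi:C\to\mathbb R^m,\qquad\pi^{-1}(\alpha)=S(\alpha).$$

A stable phase is *critical* if $\pi$ is injective on no neighbourhood of it in $C$. Equivalently, it is the common limit of two distinct coexisting phases, as at a plait point. For a twice continuously differentiable model, the inverse function theorem shows that a critical phase has a singular Hessian.

We call $\alpha$ *ordinary* if $S(\alpha)$ contains no critical phase and the family $(A\omega)_{\omega\in S(\alpha)}$ is affinely independent. Let $\Omega$ be the set of ordinary $\alpha$.

The following lemma collects the basic facts. The optimality condition in part (ii) is the tangent-plane criterion [2, 9, 15].

**Lemma 1** *For a standard model the following hold.*

*(i) The preimage under $\pi$ of a compact set is compact.*

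*(ii) For each $b\in B$ there is a unique $\alpha(b)$ with $b\in\operatorname{conv}AS(\alpha(b))$, and it is continuous in $b$. A feasible solution is optimal if and only if its state is supported on $S(\alpha(b))$.*

*(iii) The set $\Omega$ is open. On the open set $B^\circ=\{b\in B:\alpha(b)\in\Omega\}$ of* ordinary feeds, *the optimal state $\mu_b$ is unique and weakly continuous in $b$.*

**Proof:** (i) Suppose that $\omega_\nu\in S(\alpha_\nu)$ and $\alpha_\nu\to\alpha$. A subsequence of $\omega_\nu$ converges in $\tau\times\bar X$, and its limit lies in $S(\alpha)$.

(ii) If $B$ contains the ball of radius $r$ about $b$, then
$$\alpha^Tb+\beta(\alpha)\le\max f-r|\alpha|.$$
The concave function on the left therefore has maximizers, and they are bounded locally uniformly in $b$. The superdifferential of $\beta$ is $-\operatorname{conv}AS(\alpha)$, so the maximizers are the $\alpha$ with $b\in\operatorname{conv}AS(\alpha)$.

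For such an $\alpha$, every feasible solution, with phases $\omega_k$, satisfies
$$F=\alpha^Tb+\beta(\alpha)+\sum_ky_k\big(f(\omega_k)-\alpha^TA\omega_k-\beta(\alpha)\big).$$
The terms of the sum are non-negative, and they all vanish for some feasible solution. This proves the optimality condition. The sets $S(\alpha)$ are disjoint, so $\alpha$ is unique. A limit of maximizers is a maximizer, which gives continuity.

(iii) Let $\alpha\in\Omega$. Surround the finitely many points of $S(\alpha)$ by disjoint open subsets of $C$ on which $\pi$ is injective. Take them so small that any choice of one phase from each is affinely independent under $A$. By (i), their union contains $S(\alpha')$ for all $\alpha'$ near $\alpha$, and these $\alpha'$ are then ordinary.

Affine independence gives uniqueness of $\mu_b$. If $b_\nu\to b$ in $B^\circ$, the states $\mu_{b_\nu}$ are supported in one compact subset of $\pi^{-1}(\Omega)$. Any weak limit is supported on $S(\alpha(b))$ and has feed $b$, so it equals $\mu_b$. □

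## 3. Exact Branches for Multiple-Phase-Class Models

The proof of the main theorem has two parts. We first show how $K$ slots can be shared among any number of continuously varying phases, provided their closed domains have order at most $K$. We then cut the set of stable phases into pieces that meet this condition with $K=m_b$.

**Lemma 2** *Let $(E_i)$ be a locally finite family of closed subsets of a metric space $W$, of order at most $K$. Then there are continuous functions $a_i:W\to[0,1]$, with $a_i=1$ on $E_i$, whose supports form a locally finite family of order at most $K$.*

**Proof:** Take $a_i=0$ if $E_i$ is empty, and discard such indices. Put
$$r(w)=\min\Big\{1,\ \inf_{|I|=K+1}\ \max_{i\in I}\operatorname{dist}(w,E_i)\Big\}.$$
This function is 1-Lipschitz. It is positive, since some ball about $w$ meets only those $E_i$ that contain $w$. Set
$$a_i(w)=\big(1-2\operatorname{dist}(w,E_i)/r(w)\big)_+.$$
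At most $K$ indices satisfy $\operatorname{dist}(w,E_i)<r(w)$. For every other index, $a_i$ vanishes on the open ball of radius $r(w)/3$ about $w$. □

The next proof adapts the device behind Madow's systematic sampling [13]. Intervals are laid end to end, and equally spaced points select among them.

**Lemma 3 (Sharing of Slots)** *Let $E_1,E_2,\dots$ be a finite or countable family as in Lemma 2, and let $\omega_i:E_i\to\tau\times\bar X$ be continuous. Let $\lambda_i:W\to[0,1]$ be continuous, with $\lambda_i=0$ off $E_i$ and $\sum_i\lambda_i=1$. Then there are continuous $y_k:W\to[0,1]$ and $x_k:W\to\bar X$, and classes $t_k$ that are locally constant on $\{y_k>0\}$, such that*
$$\sum_{k=1}^Ky_k\delta_{(t_k,x_k)}=\sum_i\lambda_i\delta_{\omega_i}\quad\text{on }W.\tag{1}$$
*If all the $\omega_i$ have compositions in $X$, the $x_k$ can be taken in $X$.*

**Proof:** Take the functions $a_i$ of Lemma 2 and put $s=\sum_la_l$. At a point of $E_i$ we have $a_i=1$ and $1\le s\le K$. Define there the open interval
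$$I_i=\Big(\frac Ks\sum_{l<i}a_l,\ \frac Ks\sum_{l\le i}a_l\Big)\subset(0,K).$$
At any given point of $W$, the intervals for different $i$ are disjoint.

We claim that $I_i$ contains one of the numbers $k-\frac12$, $1\le k\le K$. If $s<K$, this holds because $I_i$ has length greater than one. If $s=K$, then every non-zero $a_l$ equals one, because at most $K$ are non-zero. In that case $I_i=(k-1,k)$ for some $k$.

It follows that the continuous functions
$$g_{ik}=\operatorname{dist}\big(k-\tfrac12,\ \mathbb R\setminus I_i\big),\qquad g_i=\max_kg_{ik}$$
satisfy $g_i>0$ on $E_i$. On $E_i$, define
$$p_{ik}=\frac{(g_{ik}-g_i/2)_+}{\sum_l(g_{il}-g_i/2)_+},\qquad E_{ik}=\{w\in E_i:g_{ik}\ge g_i/2\}.$$
Then $\sum_kp_{ik}=1$, and $p_{ik}$ vanishes off $E_{ik}$.

For fixed $k$, the sets $E_{ik}$ are closed and locally finite. They are also disjoint, since $k-\frac12\in I_i$ on $E_{ik}$. Setting $(t_k,x_k)=\omega_i$ on $E_{ik}$ therefore defines a continuous map on a closed subset of $W$. By Dugundji's theorem [3], a continuous map from a closed subset of a metric space into a convex subset of $\mathbb R^n$ extends continuously with values in that set. Extend $x_k$ in this way, and extend $t_k$ arbitrarily.

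Finally, put $y_k=\sum_i\lambda_ip_{ik}$, where the $i$th term is zero off $E_i$. That term is continuous on each of the closed sets $E_i$ and $\{\lambda_i=0\}$, which cover $W$. The sum is locally finite, so $y_k$ is continuous. We have $\{y_k>0\}\subset\bigcup_iE_{ik}$, and (1) follows from $\sum_kp_{ik}=1$. □

We shall use two published results.

* For a finite convex function on $\mathbb R^m$, the points where the subdifferential has dimension at least $l$ form a countably $\mathcal H^{m-l}$-rectifiable set [1]. In particular, this set is $\mathcal H^{m-l+1}$-null.
* If $E\subset\mathbb R^m$ is $\mathcal H^{s+1}$-null, with $s\ge0$, and $g:\mathbb R^m\to\mathbb R$ is Lipschitz, then $E\cap g^{-1}(r)$ is $\mathcal H^s$-null for almost every $r$. This follows from Eilenberg's inequality [5, 2.10.25].

Choosing boundaries in general position, as we do next, is a familiar technique in dimension theory; compare [4, 12].

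**Lemma 4** *For a standard model, let $C^\circ=\pi^{-1}(\Omega)$. There are countably many compact sets $C_i\subset C^\circ$, whose interiors relative to $C^\circ$ cover $C^\circ$, such that $\pi$ is injective on each $C_i$, and the family $(\pi(C_i))$ is locally finite in $\Omega$ and has order at most $m+1$.*

**Proof:** Let $\Omega_j=\{\alpha\in\Omega:|S(\alpha)|=j\}$. This set is empty for $j>m+1$. On $\Omega_j$, the subdifferential of $-\beta$ has dimension $j-1$. Hence
$$\mathcal H^{m+2-j}(\Omega_j)=0,\qquad1\le j\le m+1.\tag{2}$$

By Lemma 1, $C^\circ$ is locally compact and $\sigma$-compact. Each $\omega\in C^\circ$ has an open neighbourhood $V$ such that $\bar V$ is a compact subset of $C^\circ$ on which $\pi$ is injective. The compact set $\pi(\bar V\setminus V)$ misses $\pi(\omega)$. So the set $\{\omega'\in V:|\pi(\omega')-\pi(\omega)|\le r\}$ is compact for small $r$.

Cover each shell of a compact exhaustion of $C^\circ$ by finitely many small neighbourhoods of this kind. We obtain a locally finite sequence $(V_i)$, centres $\alpha_i$ and radii $\rho_i>0$ with the following property. If
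$$U_i(r)=\{\omega\in V_i:|\pi(\omega)-\alpha_i|<r\},\qquad U_i[r]=\{\omega\in V_i:|\pi(\omega)-\alpha_i|\le r\},$$
then the sets $U_i(\rho_i)$ cover $C^\circ$ and each $U_i[2\rho_i]$ is compact. By Lemma 1(i), the family $(\pi(V_i))$ is locally finite in $\Omega$.

Choose $r_i\in(\rho_i,2\rho_i)$ successively, so that the spheres $T_i=\{\alpha:|\alpha-\alpha_i|=r_i\}$ satisfy
$$\mathcal H^{m+2-j-|I|}\Big(\Omega_j\cap\bigcap_{i\in I}T_i\Big)=0\quad\text{whenever }j+|I|\le m+2.\tag{3}$$
For $I=\emptyset$ this is (2). Each new radius has to meet finitely many conditions, and Eilenberg's inequality shows that almost every radius does. An $\mathcal H^0$-null set is empty. Hence a point of $\Omega_j$ lies on at most $m+1-j$ of the spheres.

The compact sets
$$Q_i=U_i[r_i]\setminus\bigcup_{l<i}U_l(r_l)$$
cover $C^\circ$. If $\omega\in Q_i\cap Q_l$ with $i<l$, then $\omega\in U_i[r_i]\setminus U_i(r_i)$, and so $\pi(\omega)\in T_i$.

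Now fix $\alpha\in\Omega_j$ and count the indices $i$ with $\alpha\in\pi(Q_i)$. For each of the $j$ phases in $S(\alpha)$, set aside the largest $i$ such that $Q_i$ contains that phase. Every remaining index has $\alpha\in T_i$. The count is therefore at most
$$j+(m+1-j)=m+1.$$

Apply Lemma 2 to the sets $\pi(Q_i)$ in $\Omega$, and put
$$C_i=U_i[2\rho_i]\cap\pi^{-1}(\operatorname{supp}a_i).$$
This is a compact subset of $V_i$ whose interior contains $Q_i$, and $\pi(C_i)\subset\operatorname{supp}a_i$. □

**Theorem 1 (Continuous Labelling)** *Every standard model has an exact branch with $m_b$ slots over the whole set $B^\circ$ of ordinary feeds.*

**Proof:** Take the sets $C_i$ of Lemma 4 and a partition of unity $(\psi_i)$ on $C^\circ$ subordinate to their interiors. Define
$$E_i=\{b\in B^\circ:\alpha(b)\in\pi(C_i)\},\qquad\omega_i(b)=(\pi|_{C_i})^{-1}(\alpha(b))\quad(b\in E_i),$$
and put $\lambda_i(b)=\int\psi_i\,d\mu_b$ for $b\in B^\circ$.

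The sets $E_i$ are closed in $B^\circ$, locally finite, and of order at most $m+1=m_b$. Each $\omega_i$ is continuous, because $\pi$ is a continuous injection on the compact set $C_i$. By Lemma 1, $\lambda_i$ is continuous and vanishes off $E_i$. Also $\sum_i\lambda_i=1$.

For $b\in E_i$, the only point of $S(\alpha(b))\cap C_i$ is $\omega_i(b)$. Therefore
$$\mu_b=\sum_i\psi_i\mu_b=\sum_i\lambda_i(b)\delta_{\omega_i(b)},$$
and Lemma 3 gives the branch. □

Critical phases have to be excluded, however many slots are available.

**Theorem 2** *Suppose that a standard model has a unique optimal state for each $b\in B$. If there is no critical phase, there is an exact branch over $B$ with $m_b$ slots. If $\omega$ is a critical phase, there is no exact branch, with any finite number of slots, over any neighbourhood of $A\omega$.*

**Proof:** An affine dependence in $(A\omega)_{\omega\in S(\alpha)}$ would give two different probability measures on $S(\alpha)$ with the same feed in $B$. Both would be optimal, which is excluded. So if there is no critical phase, then $B^\circ=B$ and Theorem 1 applies.

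Now let $\omega$ be critical, and let $\omega_\nu\ne\omega'_\nu$ be coexisting phases that both tend to $\omega$. Suppose that an exact branch exists near $b=A\omega$. Fix $\lambda\in(0,1)$. The feeds
$$b_\nu=\lambda A\omega_\nu+(1-\lambda)A\omega'_\nu$$
tend to $b$, and their optimal states are $\lambda\delta_{\omega_\nu}+(1-\lambda)\delta_{\omega'_\nu}$.

Along a subsequence, the set $I$ of slots holding $\omega_\nu$ is constant. By continuity, $\sum_{k\in I}y_k(b)=\lambda$. Thus every $\lambda\in(0,1)$ is a subset sum of the finitely many numbers $y_k(b)$, which is impossible. □

Theorem 1 has no counterpart for models that are merely continuous. Take three non-reacting substances and $f=-\min(x_1,x_2,x_3)+g$, where $g\ge0$ is continuous and vanishes exactly at the three corners and the centre of $\bar X$. The optimal state is unique and uses only these four phases. The phase diagram consists of three triangles meeting at the centre.

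With three slots, the assignment of phases to slots is constant inside each triangle. It must agree across each common edge for the two phases present there. The four phases would then need four different slots.

## 4. Approximate Branches with Varying Parameters

The obstructions at critical phases and in nonsmooth models both disappear if an arbitrarily small error in the GFE is accepted. In this section we assume only that each $f_\eta(x,\theta)$ is continuous on $\bar X\times\Lambda$, where $\Lambda=[-1,1]^d$ and $d\ge0$. Temperature and pressure correspond to $d=2$. Branches over $\bar B\times\Lambda$ are defined as before, and $G(b,\theta)$ denotes the optimal value.

Fix $\epsilon>0$, and put $K=m_b+d$.

**Construction**

**Step 0: [Discretization]** Triangulate $\bar X$ so finely that each $f_\eta(\cdot,\theta)$ varies by at most $\epsilon$ on every cell. Let $\omega_i=(\eta_i,v_i)$, $1\le i\le N$, list all pairs of a class and a vertex.

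**Step 1: [Generic costs]** For each $I\subset\{1,\dots,N\}$ with $|I|=K+1$, put
$$L_I=\{(\alpha^TAv_i+\beta)_{i\in I}:\alpha\in\mathbb R^m,\ \beta\in\mathbb R\}.$$
Choose polynomials $c_i(\theta)$ within $\epsilon$ of $f(\omega_i,\theta)$ on $\Lambda$, and $\gamma\in(0,\epsilon)$, such that
$$\operatorname{dist}_\infty\big((c_i(\theta))_{i\in I},\,L_I\big)>\gamma\quad\text{for all such }I\text{ and all }\theta\in\Lambda.\tag{4}$$

**Step 2: [Regularized problem]** Let $\lambda(b,\theta)$ minimize $\sum_ic_i(\theta)\lambda_i+\frac\gamma2|\lambda|^2$ over
$$\Pi(b)=\Big\{\lambda\ge0:\sum_i\lambda_i=1,\ \sum_i\lambda_iAv_i=b\Big\}.$$
This is the usual quadratic perturbation of a linear program [14].

**Step 3: [Assignment to slots]** Choose $\rho\in(0,1/K)$. Apply Lemma 3 to the constant phases $\omega_i$, with
$$E_i=\{\lambda_i\ge\rho\},\qquad\lambda'_i=\frac{(\lambda_i-\rho)_+}{\sum_l(\lambda_l-\rho)_+}.$$
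Call the result $(t_k,y'_k,x'_k)_{k=1}^K$.

**Step 4: [Restoring the balance]** Use all $n_s$ coordinates, and let $x^c$ be the centre of $X$. Put
$$u_k=(1-\rho)x'_k+\rho x^c,\qquad Z'=\sum_ky'_ku_k,\qquad Z=\sum_i\lambda_iv_i.$$
Then set
$$\sigma_k=\sum_{s=1}^{n_s}\frac{u_{sk}Z_s}{Z'_s},\qquad y_k=\sigma_ky'_k,\qquad x_{sk}=\frac{u_{sk}Z_s}{\sigma_kZ'_s}.$$

**Theorem 3** *Every continuous model has, for every $\epsilon>0$, an $\epsilon$-optimal branch over $\bar B\times\Lambda$ with $m_b+d$ slots.*

**Proof:** We show that the construction is well defined, and that it gives a $5\epsilon$-optimal branch when $\rho$ is small.

For Step 1, start from polynomial approximations within $\epsilon/2$. The space $\mathbb R^I/L_I$ has dimension at least $d+1$, so the image of $\Lambda$ in it is compact and has measure zero. After adding small generic constants to the $c_i$, each of these finitely many images misses the origin. This gives (4) for small $\gamma$.

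In Step 2, the polytope $\Pi(b)$ is non-empty. By Hoffman's error bound [8], it is Lipschitz in $b\in\bar B$ for the Hausdorff distance. The objective is strictly convex, so its minimizer is unique and continuous in $(b,\theta)$. The Kuhn–Tucker conditions provide $\alpha$ and $\beta$ with
$$c_i(\theta)+\gamma\lambda_i=\alpha^TAv_i+\beta\quad\text{whenever }\lambda_i>0.$$
By (4), at most $K$ of the $\lambda_i$ are positive. The $E_i$ therefore have order at most $K$, and some $\lambda_i$ exceeds $\rho$. So Step 3 is well defined.

Given any feasible solution, distribute each of its phases over the vertices of a cell containing it. This produces a point of $\Pi(b)$ and raises the GFE by at most $\epsilon$. Allowing for the change of costs and for the quadratic term, we obtain
$$\sum_i\lambda_if(\omega_i,\theta)\le G(b,\theta)+4\epsilon.\tag{5}$$
As $\rho\to0$, we have $\lambda'\to\lambda$ uniformly, and hence $Z'\to Z$ uniformly.

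In Step 4, all coordinates of $u_k$ and $Z'$ are positive, and $\sigma_k>0$. Thus $y_k$ and $x_k$ are continuous, and $y_k>0$ exactly when $y'_k>0$. We have $\sum_ky_kx_k=Z$, so the solution is exactly feasible. Moreover,
$$\sum_k|y_kx_k-y'_kx'_k|_1\le|Z-Z'|_1+2\rho.$$

The GFE of a vector of amounts $z$ is $|z|_1f_\eta(z/|z|_1,\theta)$, extended by zero at $z=0$. It is uniformly continuous for $z\ge0$, $|z|_1\le1$ and $\theta\in\Lambda$. For small $\rho$, Steps 3 and 4 therefore add at most $\epsilon$ to the bound (5). □

With one class, $A=I$ and $d=0$, Theorem 3 is a statement about an arbitrary continuous function on an $n$-simplex. Its convex envelope is attained to within $\epsilon$ by $n+1$ continuous points with continuous weights.

For each single pair $(b,\theta)$, $m_b$ phases suffice. The next theorem shows that continuity can cost one further slot for each parameter, even at a fixed feed.

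**Theorem 4** *For every $A$, $b\in B$ and $d\ge0$, there are a one-class model, smooth on $X\times\Lambda$ and standard for each $\theta$, and an $\epsilon>0$, such that every $\epsilon$-optimal branch over $\{b\}\times\Lambda$ has at least $m_b+d$ slots.*

**Proof:** Put $N=m_b+d$. Choose distinct $v_1,\dots,v_N\in X$ whose images under $A$ affinely span $\mathbb R^m$ and have mean $b$. The corresponding polytope $\Pi(b)$ has dimension $d$, and the uniform vector $\lambda^\circ$ lies in its relative interior.

Choose a smooth, compactly supported $h:X\to\mathbb R^d$ such that $\lambda\mapsto\sum_i\lambda_ih(v_i)$ maps the affine hull of $\Pi(b)$ bijectively onto $\mathbb R^d$ and sends $\lambda^\circ$ to $0$. Choose a smooth $f_0\ge0$ that vanishes exactly at the $v_i$, and that equals $\sum_sx_s\log x_s$ plus a constant near the boundary. Put
$$f(x,\theta)=f_0(x)+\theta^Th(x).$$
The image of $\Pi(b)$ contains a ball of some radius $c>0$ about $0$. Hence $G(b,\theta)\le-c|\theta|$.

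Consider an $\epsilon$-optimal branch with $\epsilon<c$, and put $H(\theta)=\sum_ky_kh(x_k)$. Then
$$\sum_ky_kf_0(x_k)+\theta^TH(\theta)\le\epsilon-c|\theta|.\tag{6}$$
In particular, $\theta^TH(\theta)<0$ on the boundary of $\Lambda$. By Brouwer's theorem, $H$ has a zero. At that zero, (6) gives $\sum_ky_kf_0(x_k)\le\epsilon$.

Suppose that fewer than $N$ slots sufficed for arbitrarily small $\epsilon$. A subsequence of these solutions would converge to a feasible solution with fewer than $N$ slots, whose state is supported on the $v_i$ and satisfies $\sum_ky_kh(x_k)=0$. The weights of that state must be $\lambda^\circ$. It therefore has $N$ distinct phases, a contradiction. □

## 5. Two-Phase Models

One might expect a model with few coexisting phases to need few slots. This is true for a standard model with unique optimal states when every class is strictly convex. Each $S(\alpha)$ then contains at most one phase of each class, so there are no critical phases. Lemma 3 applies to the sets
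$$E_\eta=\{b\in B:S(\alpha(b))\text{ contains a phase of class }\eta\},$$
and gives an exact branch with $\max_\alpha|S(\alpha)|$ slots.

For a non-convex class the expectation is false. In the rest of this section there is one class, $A=I$ and $d=0$.

**Lemma 5** *Let $\xi:\mathbb S^r\to\bar X$ be a continuous map on the $r$-sphere, with $\xi(u)\ne\xi(-u)$. Suppose that at each feed $b(u)=\frac12(\xi(u)+\xi(-u))$, the only optimal state is $\frac12\delta_{\xi(u)}+\frac12\delta_{\xi(-u)}$. Then, for small $\epsilon$, every $\epsilon$-optimal branch over these feeds has at least $r+2$ slots.*

**Proof:** Given a branch with $K\le r+1$ slots, define
$$\Phi_k(u)=y_k(b(u))\,\big(x_k(b(u))-b(u)\big)^T\big(\xi(u)-\xi(-u)\big).$$
The map $\Phi$ is continuous and odd. The balance constraints give $\sum_k\Phi_k=0$, so its values lie in a space of dimension at most $r$. By the Borsuk–Ulam theorem, $\Phi(u)=0$ for some $u$. At that feed, every phase present lies on the hyperplane that perpendicularly bisects the segment from $\xi(u)$ to $\xi(-u)$.

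If such branches existed for arbitrarily small $\epsilon$, a convergent subsequence would give an optimal solution with the same property. This contradicts the hypothesis. □

### 5.1. A Regular Solution

Take six substances, arranged in pairs $i+,i-$ for $i=1,2,3$. Put $d_i=x_{i+}-x_{i-}$ and
$$f(x)=\sum_sx_s\log x_s-\sum_id_i^2+2\sum_{i<j}d_id_j.$$
Consider the feeds $b_{i\pm}=w_i/2$, where $w$ runs round the boundary of the triangle $\{w\ge0,\ \sum_iw_i=1\}$. This loop lies in the boundary of $\bar X$.

When only pairs $i$ and $j$ are present, the quadratic part of $f$ is $-e^2$, where $e=d_i-d_j$. Subtract the linear function $\sum_{l:w_l>0}(x_{l+}+x_{l-})\log w_l$. Apply the log-sum inequality to the groups $\{i+,j-\}$ and $\{i-,j+\}$. It shows that the result is at least
$$\tfrac{1+e}2\log\tfrac{1+e}2+\tfrac{1-e}2\log\tfrac{1-e}2-e^2,$$
with equality exactly when $x$ is proportional to $w$ within each group.

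This function of $e$ has exactly two minimizers $\pm e_0$, where $e_0=\tanh2e_0>0$. The optimal state therefore consists of equal amounts of the two phases
$$x_{l\pm}=\tfrac12w_l(1\pm\sigma_l),\qquad(\sigma_i,\sigma_j)=(e_0,-e_0)\ \text{ or }\ (-e_0,e_0).$$

Follow the phase with $\sigma_1=e_0$ along the edges $12$, $23$ and $31$. It has $\sigma_2=-e_0$, then $\sigma_3=e_0$, and finally $\sigma_1=-e_0$. The two phases have been interchanged, and Lemma 5 applies with $r=1$. At least three slots are needed.

Every exact branch over this loop also contains a spurious phase somewhere. Otherwise each $y_k$ would take only the values $0$ and $\frac12$. It would then be constant, and two slots would suffice.

### 5.2. A Linear Lower Bound

**Theorem 5** *For every $n_s\ge4$ there is a standard one-class model without reactions, smooth on $X$, with the following properties.*

*(i) $|S(\alpha)|\le2$ for all $\alpha$. Thus every feed in $B$ has a unique optimal state, with at most two phases.*

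*(ii) For small $\epsilon$, every $\epsilon$-optimal branch over $B$ has at least $\lfloor n_s/2\rfloor+1$ slots.*

**Proof:** We open a thin miscibility gap along a one-sided hypersurface.

Let $X_0\subset X$ be the set where all $n_s$ proportions exceed $1/(2n_s)$. Put
$$q(x)=\tfrac12|x|^2+\sum_{s=1}^{n_s}\kappa(x_s),$$
where $|x|$ is the Euclidean norm in $\mathbb R^n$. Here $\kappa$ is convex and continuous on $[0,1]$, smooth on $(0,1]$, zero on $[1/(2n_s),1]$, and has $\kappa'(0+)=-\infty$.

Put $r=\lfloor(n-1)/2\rfloor$. Since $n\ge2r+1$, Whitney's theorem embeds the projective space $\mathbb{RP}^r$ as a submanifold $M$ of $X_0$. The bundle of linear maps from the tautological line bundle to the normal bundle of $M$ has rank $n-r>r$, so it has a nowhere zero section. Writing $p:\mathbb S^r\to M$ for the double cover, we obtain smooth unit normals $\nu(u)$ at $p(u)$ with $\nu(-u)=-\nu(u)$.

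The points $p(u)+v$, where $v$ is short and orthogonal to both $M$ and $\nu(u)$, form a hypersurface $N\subset X_0$. It contains $M$, and $\nu(u)$ is normal to it at $p(u)$. Choose a smooth, compactly supported $\varphi:N\to[0,1]$ that equals one near $M$.

Choose also a smooth, even, compactly supported $\psi:\mathbb R\to\mathbb R$ with
$$\psi''(s)=2s^2-2\quad(|s|\le1),\qquad\psi''(s)\ge0\quad(|s|\ge1).$$
To obtain it, continue $\psi''$ so that it has compact support and integral zero, and integrate twice.

For small $\rho>0$, define in tubular coordinates about $N$
$$\Psi(p+s\nu)=\rho^2\varphi(p)\psi(s/\rho),$$
where $\nu$ is either unit normal at $p\in N$. Extend $\Psi$ by zero. Since $\psi$ is even, $\Psi$ is well defined and smooth, and its support lies in $X_0$. The model is $f=q+\Psi$, and it is standard.

We need one observation in a single variable. Let
$$\Gamma(s)=\tfrac12(s-a)^2+\lambda\psi(s),\qquad a\in\mathbb R,\quad0\le\lambda\le1.\tag{7}$$
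If $\lambda=0$, then $\Gamma''=1$. If $\lambda>0$, then $\Gamma''\ge1$ outside $(-1,1)$ and $\Gamma''''>0$ on $[-1,1]$. In either case, any function sufficiently $C^4$-close to $\Gamma$ on a compact interval has a second derivative with at most two zeros there. It therefore has at most three stationary points.

We now prove (i) for small $\rho$. Suppose instead that, along a sequence $\rho\to0$, some function $f-\alpha^Tx$ has three minimizers. Since $q$ is strongly convex and $\Psi=O(\rho^2)$, they all lie within $O(\rho)$ of the minimizer $x^\circ$ of $q-\alpha^Tx$. A minimizer outside the support of $\Psi$ must equal $x^\circ$. Hence $x^\circ$ and the three minimizers lie within $O(\rho)$ of a point $p_\rho\in\operatorname{supp}\varphi$. In particular they lie in $X_0$, and $x^\circ=\alpha$.

Pass to a subsequence with $p_\rho\to p_0$ and $(\alpha-p_\rho)/\rho\to\zeta_0$, and substitute $x=p_\rho+\rho\zeta$. Up to additive constants, the functions $\rho^{-2}(f-\alpha^Tx)$ converge, with all derivatives on compact sets, to
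$$\tfrac12|\zeta-\zeta_0|^2+\varphi(p_0)\psi(\nu_0^T\zeta),$$
where $\nu_0$ is a unit normal to $N$ at $p_0$.

Work in a large compact cylinder about the line $\zeta_0+\mathbb R\nu_0$, containing the three minimizers in its interior. For small $\rho$, the rescaled functions are strongly convex in the directions orthogonal to $\nu_0$. Minimize over those directions. By the implicit function theorem, the resulting functions of $s=\nu_0^T\zeta$ converge in $C^4$ to a function of the form (7). Each has three distinct minimizers, and hence at least five stationary points by Rolle's theorem. This contradiction proves (i).

For (ii), take $\alpha=p(u)$. The minimizers of $f-\alpha^Tx$ lie within $O(\rho)$ of $p(u)$, where the factor $\varphi$ equals one. Let $s$ be the signed distance from $x$ to $N$. Up to a constant, the function being minimized there is
$$\tfrac12|x-p(u)|^2+\rho^2\psi(s/\rho)\ \ge\ \tfrac12s^2+\rho^2\psi(s/\rho),$$
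with equality exactly on the normal line through $p(u)$.

The even function $\frac12s^2+\psi(s)$ has a negative second derivative at zero and at most three stationary points. So it has exactly two minimizers $\pm s_1$, with $s_1>0$. Consequently
$$S(p(u))=\{\xi(u),\xi(-u)\},\qquad\xi(u)=p(u)+\rho s_1\nu(u).$$
By Lemmas 1 and 5, at least $r+2=\lfloor n_s/2\rfloor+1$ slots are needed for small $\epsilon$. □

## 6. Conclusions

For standard models, the bound of $m_b$ phases survives the requirement that one continuous solution serve all ordinary feeds. When equilibria are unique, critical phases are the only obstruction to an exact branch over the interior feeds. For $\epsilon$-optimal branches, continuity of the model is enough, and the worst-case number of slots with $d$ parameters is exactly $m_b+d$. With temperature and pressure as the parameters this is $m_b+2$, the largest number of phases allowed by Gibbs' phase rule.

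These results bear on any method that returns numbered phases as continuous functions of the feed, such as an interpolated table or a neural network. Reserving one slot for each phase that can coexist may impose a positive error in the GFE of a feasible output, which no refinement removes. Spare slots and spurious phases remove this obstruction.

Two questions remain open. For non-reacting models with at most two coexisting phases, Theorems 3 and 5 place the worst-case number of slots for $\epsilon$-optimal branches between $\lfloor n_s/2\rfloor+1$ and $n_s$, and we have not determined it. We have also not determined how many slots an exact branch needs when some phases have fixed composition. The example at the end of Section 3 shows that it can exceed $m_b$.
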